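# Wolfe Duality and Hidden Convexity for Constrained Extremum Problems: Linear Versus Nonlinear Separation

Claude

*Autonomous unpublished manuscript*

**Abstract** A Wolfe-type dual belongs to the duality scheme of Zhu and Li when the stationary points of the generalized Lagrange function are global minimum points. We study whether this property forces a smooth problem to be convex in disguise. For linear separation, with coercive data and nondegenerate stationary points, the answer depends on the number of constraints. With one constraint, a single change of variables makes the problem convex. With two, the problem is convex with respect to a linear connection, but we construct a planar problem which is not geodesically convex for any Riemannian metric. With three, even a connection may fail to exist. We then consider the nonlinear separation functions which generate the quadratic augmented Lagrangian. Among strictly feasible problems with a compact feasible set, we characterize those for which one change of variables, on a neighborhood of the feasible set, makes the Lagrangian strongly convex for all multipliers and all proportionally large penalty parameters. Under linear independence of the active gradients at the solution, and for any number of constraints, this happens exactly when the solution is the only Fritz John point and satisfies the strong second-order sufficient condition.

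**Keywords** Image space analysis · Separation function · Wolfe duality · Invexity · Hidden convexity · Geodesic convexity

## 1 Introduction

The subject of this paper is the structure of the nonconvex problems for which duality works as it does in convex programming. Our aim is to decide when such a problem is a convex problem written in unsuitable coordinates, or in an unsuitable geometry.

The image space analysis (for short, ISA) derives duality from the separation of two sets in the space of objective and constraint values [1, 2]. In this framework, Zhu and Li [3, 4] attached a generalized Lagrange function to each regular weak separation function, and obtained the Lagrange, Wolfe and Mond–Weir duals from one scheme. Their dual problem is posed on a set of pairs $(x,\pi)$ in which $x$ globally minimizes the Lagrange function with parameter $\pi$. Wolfe's dual [5] asks only that $x$ be stationary, which can be checked at a point. It enters the scheme when stationarity implies global minimality.

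For linear separation, this implication is the subject of invexity [6–8]. Finitely many functions are invex with a common kernel if and only if every stationary point of every nonnegative combination of them is a global minimum point [9]. Martin [10] gave a related description of Kuhn–Tucker sufficiency. The basic examples are the problems which become convex after a change of variables [7, 11, 12] and those which are convex along the geodesics of a Riemannian metric [13, 14]. It is natural to ask whether there are any others, once degenerate and noncoercive functions are excluded.

For a single function there are not. A smooth coercive function whose only stationary point is nondegenerate is a convex quadratic in suitable global coordinates; see Boumal, Criscitiello and Rebjock [15], and the earlier result of Grüne, Sontag and Wirth [16]. It is also proved in [15] that smooth, globally Polyak–Łojasiewicz functions on complete contractible manifolds are geodesically convex for some metric. With constraints, one transformation has to serve several functions. Fatkhullin et al. [17] showed that the distinction matters: a common, suitably conditioned convexifying map yields global complexity bounds, whereas problems with separate maps are NP-hard. For augmented Lagrangians, Rockafellar [18] identified a hidden convexity near a local solution and its multiplier. To our knowledge, the exact global question for constrained problems has remained open.

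The purpose of this paper is to answer it for the two principal classes of separation functions. For linear separation, we assume that the data are smooth and coercive, and that all stationary points of their convex combinations are nondegenerate minimum points. A problem with one constraint is then convex after a change of variables (Theorem 3.1). A problem with two constraints is convex for a linear connection (Theorem 3.2), but it need not be convex for any Riemannian metric (Theorem 3.3). With three constraints a connection need not exist (Example 3.1). Thus Wolfe duality is strictly more general than geodesic convexity, even for nondegenerate coercive problems in the plane.

Nonlinear separation removes the global obstruction. For a strictly feasible problem with a compact feasible set, Theorem 4.1 characterizes when one diffeomorphism, onto a neighborhood of the whole feasible set, makes the augmented Lagrangian strongly convex for all multipliers and proportionally large penalty parameters. The solution must be the only Fritz John point, and must satisfy the Mangasarian–Fromovitz condition and an explicit linear matrix inequality. Under linear independence, this inequality reduces to the strong second-order sufficient condition. The problem itself then becomes, exactly, the minimization of a strongly convex function over a convex body.

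Section 2 recalls the duality scheme and proves a convexification lemma. Section 3 treats linear separation, Sect. 4 treats nonlinear separation, and Sect. 5 contains some conclusions.

## 2 Preliminaries and a Convexification Lemma

We study the problem

$$\text{(P)}\qquad \min f(x),\quad\text{s.t.}\quad x\in X,\quad g_i(x)\ge 0,\quad i=1,\dots,m,$$

where $m\ge1$, $X\subset\mathbb R^n$ is open and connected, and all functions are smooth, that is, $C^\infty$. The feasible set is denoted by $R$. We put

$$f_0:=f,\qquad f_i:=-g_i\quad(i\ge1),\qquad F_\theta:=\sum_{i=0}^m\theta_if_i .$$

Let $\Delta$ be the unit simplex of $\mathbb R^{1+m}$, and let $\Sigma$ be the set of points which are stationary for some $F_\theta$ with $\theta\in\Delta$. By Gordan's theorem, at every point outside $\Sigma$ there is a direction along which all $f_i$ have a positive derivative. A function is *coercive* on an open set if its sublevel sets in that set are compact. The open unit ball is denoted by $\mathbb B$, and $[t]_+:=\max\{t,0\}$.

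Given $\bar x\in X$ and a regular weak separation function $w:\mathbb R^{1+m}\times\Pi\to\mathbb R$, the generalized Lagrange function of [3] is

$$L_w(x,\pi):=w(1,0;\pi)f(\bar x)-w\big(f(\bar x)-f(x),g(x);\pi\big).$$

The dual problem maximizes $L_w$ over a nonempty subset of

$$\mathcal M:=\{(x,\pi)\mid x\text{ minimizes }L_w(\cdot,\pi)\text{ on }X\}.$$

The *Wolfe-type dual* maximizes it over $\mathcal Q_w:=\{(x,\pi)\mid\nabla_xL_w(x,\pi)=0\}$. Since $\mathcal M\subset\mathcal Q_w$, this dual belongs to the scheme exactly when $\mathcal Q_w=\mathcal M\neq\varnothing$.

For a symmetric bilinear map $\Gamma:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, set

$$\nabla^2_\Gamma h(x)(u,v):=\langle\nabla^2h(x)u,v\rangle-\langle\nabla h(x),\Gamma(u,v)\rangle .$$

A (torsion-free linear) *connection* on $X$ is a smooth field of such maps. Its geodesics solve $\ddot\gamma+\Gamma(\dot\gamma,\dot\gamma)=0$, and $h$ is convex along all of them if and only if $\nabla^2_\Gamma h\succeq0$.

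**Definition 2.1** Problem (P) is said to be

(i) *convex transformable* iff there is a diffeomorphism $\Phi$ from an open convex set onto $X$ such that all $f_i\circ\Phi$ are convex;

(ii) *Riemannian convex* iff $\nabla^2_\Gamma f_i\succeq0$ on $X$ for all $i$, where $\Gamma$ is the Levi-Civita connection of some smooth, not necessarily complete, Riemannian metric;

(iii) *convex for a connection* iff these inequalities hold for some connection $\Gamma$.

Each property implies the next one.

The following lemma extends a convexifying chart to a global one. Sweeping out the complement of a ball by a flow is a classical device, used for one function in [15, 16]. To handle several functions, we compress this complement into a thin spherical shell.

**Lemma 2.1** *Let $h_0,\dots,h_k$ be smooth on an open set $Y\subset\mathbb R^n$, with $h_0$ coercive. Let $T_0=Y$, and let $T_1,\dots,T_k$ be closed in $Y$. Let $\varphi$ be a diffeomorphism from a neighborhood of $\operatorname{cl}\mathbb B$ onto an open subset of $Y$, and put $D:=\varphi(\mathbb B)$. Suppose that*

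(a) *$\nabla^2(h_i\circ\varphi)(z)\succ0$ whenever $\|z\|\le1$ and $\varphi(z)\in T_i$;*

(b) *for every $x\in Y\setminus D$ there is a vector $d$ with $\langle\nabla h_i(x),d\rangle>0$ for all $i$ such that $x\in T_i$, and $d$ points strictly out of $D$ if $x\in\partial D$.*

*Then there are $\sigma>0$ and a diffeomorphism $\Phi$ from an open ball onto $Y$ such that $\nabla^2(h_i\circ\Phi)\succeq\sigma\,\mathrm{Id}$ on $\Phi^{-1}(T_i)$ for every $i$.*

*Proof* The requirements on $d$ are convex, and a vector which meets them at one point meets them at nearby points. A partition of unity therefore gives a smooth field $\xi$, defined near $Y\setminus D$, which satisfies (b). Normalize it by $\langle\nabla h_0,\xi\rangle=1$, and let $\Psi_b$ be its flow. Since $h_0$ is coercive, forward orbits in $Y\setminus D$ exist for all times, and backward orbits reach $\partial D$. Each orbit crosses $\partial D$ once, transversally. Hence $(x,t)\mapsto\Psi_t(x)$ is a diffeomorphism from $\partial D\times[0,\infty)$ onto $Y\setminus D$.

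Put $q(z):=(\|z\|^2-1)/2$. Choose $\eta_0>0$ such that $\varphi$ is defined on the shell $0\le q\le\eta_0$, and $q\circ\varphi^{-1}$ has a positive derivative along $\xi$ on its image. For $z$ in this shell and $b\ge0$, let

$$C_i(z,b):=h_i\big(\Psi_b(\varphi(z))\big),\qquad Z_i:=\{(z,b)\mid\Psi_b(\varphi(z))\in T_i\}.$$

By (a) and compactness, after decreasing $\eta_0$, there are $b_0,\sigma_0>0$ such that $\nabla_z^2C_i\succeq\sigma_0\mathrm{Id}$ on $Z_i\cap\{b\le b_0\}$. Since $\partial_bC_i>0$ on $Z_i$, there is also a smooth nondecreasing function $M\ge1$ with

$$\max\{1,\|\nabla^2C_i(z,b)\|\}\le M(b)\,\partial_bC_i(z,b)\quad\text{on } Z_i,\quad i=0,\dots,k. \tag{1}$$

Define

$$\Lambda(b):=\int_0^b\frac1{M(s)}\exp\Big(-4\int_0^sM^2\Big)\,ds .$$

This function has a finite limit $\Lambda_\infty$ at infinity. For $0<\eta<\eta_0$, define $\beta$ by $\beta(q)=0$ for $q\le0$ and

$$\Lambda(\beta(q))=\Lambda_\infty\exp(1/\eta-1/q),\qquad 0<q<\eta .$$

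Then $\beta$ is smooth and nondecreasing, and $\beta(q)\to\infty$ as $q\to\eta$. Writing $M=M(\beta)$ and differentiating, we obtain on $(0,\eta)$

$$\beta'\ge\eta^{-2}\Lambda(\beta)M,\qquad \beta''\ge4M^2\beta'^2+(q^{-2}-2q^{-1})\beta'. \tag{2}$$

Fix $\eta$ so small that $\eta^{-2}\Lambda(b_0)\ge4$ and $q^{-2}-2q^{-1}\ge2M(b_0)^2$ on $(0,\eta)$. Considering the cases $\beta\le b_0$ and $\beta\ge b_0$ separately, we get from (2)

$$\beta''\ge2M^2\beta'+M\beta'^2,\qquad\text{and}\qquad\beta'\ge4M\ \text{ if }\beta\ge b_0. \tag{3}$$

Set $\Phi:=\varphi$ on $\mathbb B$, and $\Phi(z):=\Psi_{\beta(q(z))}(\varphi(z))$ for $0\le q(z)<\eta$. This map is smooth. In the flow coordinates, it acts on the shell as $(x,t)\mapsto(x,t+\beta(q))$. The last component has $t$-derivative at least $1$ and ranges over $[0,\infty)$. Thus $\Phi$ is a diffeomorphism from the ball $\{q<\eta\}$ onto $Y$.

Let $z$ lie in the shell, with $\Phi(z)\in T_i$. Let $\|v\|=1$ and $a:=\langle z,v\rangle$. By (1), (3) and the inequality $2M|a|\le\frac12+2M^2a^2$,

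$$\begin{aligned}\nabla^2(h_i\circ\Phi)(v,v)&=\nabla^2_zC_i(v,v)+2a\beta'\langle\nabla_z\partial_bC_i,v\rangle+a^2\beta'^2\partial_b^2C_i+(a^2\beta''+\beta')\partial_bC_i\\&\ge\nabla_z^2C_i(v,v)+\tfrac12\beta'\,\partial_bC_i .\end{aligned}$$

The right-hand side is at least $\sigma_0$ if $\beta\le b_0$, and at least $M\partial_bC_i\ge1$ otherwise. On $\operatorname{cl}\mathbb B$, the assertion follows from (a) and compactness. □

## 3 Linear Separation and Hidden Convexity

In this section $w(u,v;\lambda)=u+\langle\lambda,v\rangle$ with $\lambda\in\mathbb R^m_+$, so that $L_w=f_0+\sum_i\lambda_if_i$. These functions are all convex, in any of the senses of Definition 2.1, if and only if $f_0,\dots,f_m$ are. We work under the following assumption.

**Assumption $\mathcal W$.** The functions $f_0,\dots,f_m$ are coercive on $X$, and $\nabla^2F_\theta(x)\succ0$ whenever $\theta\in\Delta$ and $\nabla F_\theta(x)=0$.

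**Lemma 3.1** *Under Assumption $\mathcal W$, each $F_\theta$, $\theta\in\Delta$, has exactly one stationary point $x(\theta)$. It is the global minimum point and depends smoothly on $\theta$. In particular, $\mathcal Q_w=\mathcal M$, and $\Sigma$ is compact.*

*Proof* The stationary points are isolated and the sublevel sets are compact, so every trajectory of $-\nabla F_\theta$ converges to a stationary point. The basins of these points are open and disjoint. As $X$ is connected, there is only one. The implicit function theorem gives the smooth dependence. □

Conversely, coercive functions which are invex with a common kernel satisfy Assumption $\mathcal W$ as soon as the Hessians at the stationary points of the $F_\theta$ are nonsingular. The assumption is therefore the nondegenerate, coercive form of invexity.

### 3.1 Changes of Variables and Connections

**Theorem 3.1** *Let $m=1$, and let $f_0,f_1$ be coercive. Then Assumption $\mathcal W$ holds if and only if there is a diffeomorphism $\Phi$ from an open ball onto $X$ such that $f_0\circ\Phi$ and $f_1\circ\Phi$ are strongly convex.*

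*Proof* Positive definiteness of the Hessian at a stationary point does not depend on the coordinates, so the existence of $\Phi$ implies Assumption $\mathcal W$. For the converse, we apply Lemma 2.1 with $h_i=f_i$ and $T_i=X$. If $\Sigma\subset D$, then (b) has to be checked only on $\partial D$.

Put $y:=f_0-f_1$, and write $F_\theta=f_0-\theta y$ with $\theta\in[0,1]$. If $\nabla y$ vanishes at some $x(\theta)$, then this point is stationary for both $f_0$ and $f_1$, and it is the only point of $\Sigma$. A small ball around it, with the radial direction, satisfies (a) and (b).

Otherwise, extend $x(\theta)$ to a slightly larger interval by the implicit function theorem. We have

$$\frac{d}{d\theta}\,y(x(\theta))=\big\langle(\nabla^2F_\theta)^{-1}\nabla y,\nabla y\big\rangle>0 .$$

Hence $x(\cdot)$ is an embedded arc, and $y$ can be completed to coordinates $(y,z)$ near the arc, in which the arc is $z=0$. On the slice $y=y(x(\theta))$, the functions $f_0$ and $F_\theta$ differ by a constant. Taylor's formula thus gives $f_0=h(y)+\langle Q(y,z)z,z\rangle$, with $Q$ smooth and positive definite. Replacing $z$ by $Q^{1/2}z$, we obtain coordinates near $\Sigma$ in which

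$$f_0=h(y)+\|z\|^2,\qquad f_1=h(y)-y+\|z\|^2 .$$

Since $h'(y(x(\theta)))=\theta$, we have $h''>0$, and $\Sigma$ is the segment $\{z=0,\ 0\le h'(y)\le1\}$.

Let $D$ be a thin ellipsoid of revolution about the $y$-axis which contains this segment and whose closure lies in the chart. After an affine change of coordinates, (a) holds. At points of $\partial D$ with $z\ne0$, take $d=(0,z)$. At the two poles we have $h'>1$ or $h'<0$, and we take $d=(1,0)$ or $d=(-1,0)$, respectively. This verifies (b). □

**Theorem 3.2** *Let Assumption $\mathcal W$ hold. Suppose that, for every $x\in\Sigma$, the cone*

$$\Theta(x):=\{\theta\in\mathbb R^{1+m}_+\mid\nabla F_\theta(x)=0\}$$

*is generated by linearly independent vectors. Then there is a connection with $\nabla^2_\Gamma f_i\succ0$ on $X$ for all $i$. The hypothesis on $\Theta(x)$ is automatic if $m\le2$.*

*Proof* The inequalities are convex in $\Gamma$ and open in $x$. By a partition of unity, it suffices to solve them at each point $x$. If this is impossible, the separation theorem gives matrices $S_i\succeq0$, not all zero, such that

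$$\sum_i\langle S_iv,v\rangle\nabla f_i(x)=0\quad\forall v\in\mathbb R^n,\qquad\sum_i\operatorname{tr}\big(S_i\nabla^2f_i(x)\big)\le0 .$$

Thus $(\langle S_iv,v\rangle)_i\in\Theta(x)$ for all $v$, and $x\in\Sigma$. The coordinates of this vector with respect to the independent generators $\theta^k$ are nonnegative quadratic forms in $v$. Hence $S_i=\sum_k\theta_i^kW_k$, where the $W_k\succeq0$ are not all zero. It follows that

$$\sum_i\operatorname{tr}\big(S_i\nabla^2f_i(x)\big)=\sum_k\operatorname{tr}\big(W_k\nabla^2F_{\theta^k}(x)\big)>0,$$

a contradiction. If $m\le2$, then $\Theta(x)$ is either the whole orthant or a pointed polyhedral cone of dimension at most two, so it has independent generators. □

The next example shows that the bound $m\le2$ is sharp. It rests on the classical failure of the interpolation property for the order of symmetric matrices; cf. [19].

**Example 3.1** Let

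$$A_{0,1}:=\tfrac34\mathrm{Id}\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_{2,3}:=\tfrac34\mathrm{Id}\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

In each pair, the eigenvectors for the eigenvalue $-\frac14$ are orthogonal. Therefore, for a symmetric matrix $S$,

$$S\preceq A_0,A_1\quad\text{or}\quad S\preceq A_2,A_3\qquad\Longrightarrow\qquad\operatorname{tr}S\le-\tfrac12. \tag{4}$$

Put $\sigma_0=\sigma_1=1$ and $\sigma_2=\sigma_3=-1$. For $\theta\in\Delta$, let $\tau:=\sum_i\theta_i\sigma_i$ and $A_\theta:=\sum_i\theta_iA_i$. If $\tau=0$, the least eigenvalue of $A_\theta$ is at least $\frac34-\frac1{\sqrt2}>0$. By compactness, there is $K>0$ with $A_\theta+\frac14K\tau^2\mathrm{Id}\succ0$ for all $\theta\in\Delta$. On $\mathbb R\times\mathbb R^2$, consider

$$f_i(s,z):=\tfrac K2(s+\sigma_i)^2+\tfrac12\langle A_iz,z\rangle+\tfrac K2s^2\|z\|^2+\tfrac14\|z\|^4,\qquad i=0,\dots,3 .$$

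These functions are coercive. A stationary point of $F_\theta$ satisfies

$$s(1+\|z\|^2)=-\tau,\qquad\big(A_\theta+(Ks^2+\|z\|^2)\mathrm{Id}\big)z=0 .$$

If $z\neq0$, then $\|z\|^2\le\frac14$, so $s^2\ge\tau^2/4$ and the last matrix is positive definite, which is absurd. Thus $(s,z)=(-\tau,0)$, the Hessian there is positive definite, and Assumption $\mathcal W$ holds.

Suppose that $\nabla^2_\Gamma f_i(0)\succeq0$ for all $i$. The $zz$-block $S$ of the $s$-component of $\Gamma$ then satisfies $S\preceq A_0,A_1$ and $-S\preceq A_2,A_3$. This contradicts (4). So the problem is not convex for any connection.

### 3.2 An Obstruction to Riemannian Convexity

We now show that Theorem 3.1 does not extend to two constraints, even if curved metrics are allowed.

**Theorem 3.3** *There is a problem* (P) *with $n=m=2$, on a domain diffeomorphic to $\mathbb R^2$, which satisfies Assumption $\mathcal W$ and is not Riemannian convex. In particular, it is not convex transformable.*

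*Proof* Put $h(t):=1+t^2/2$, $a(t):=h(t)-t$ and $J:=[\frac14,\frac13]$. Choose a smooth **nonconvex** function $\alpha$ on $[-\frac12,\frac12]$ such that

$$\alpha(t)=-t\ \text{ for }t\le0,\qquad|\alpha'|\le1,\qquad\alpha''\ge0\ \text{ off }J,\qquad\alpha''+\alpha'>0\ \text{ on }J. \tag{5}$$

For instance, take a smooth convex function equal to $-t$ for $t\le0$ and of slope $\frac12$ for $t\ge\frac14$, and add a nonzero $C^2$-small function supported in $J$. Let

$$X:=\{(t,y)\mid|t|<\tfrac12,\ \alpha(t)-a(t)<y<h(t)\},$$

$$E=(E_0,E_1,E_2):=\big(a(t)+y,\ a(t)-y,\ t\big).$$

The width $\ell:=h+a-\alpha$ is at least $1$. With $s:=(E_0-\alpha)/\ell$, the coordinates $(t,s)$ identify $X$ with $(-\frac12,\frac12)\times(0,1)$. For $\varepsilon>0$, define

$$f_i^\varepsilon:=E_i+U_\varepsilon,\qquad U_\varepsilon:=-\varepsilon\ln\big(\tfrac14-t^2\big)-\varepsilon^2\ell(t)\ln\big(s(1-s)\big)\ge0 .$$

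These functions are coercive on $X$, and $f^\varepsilon:=(f_0^\varepsilon,f_1^\varepsilon,f_2^\varepsilon)$ tends to $E$ in $C^2$ on compact sets. We show that $f^\varepsilon$ has the required properties for all small $\varepsilon$.

*Step 1: Assumption $\mathcal W$ holds.* Since $E_0=\alpha+s\ell$ and $E_1=-t+(1-s)\ell$,

$$F_\theta=\theta_0\alpha+(\theta_2-\theta_1)t-\varepsilon\ln\big(\tfrac14-t^2\big)+\ell(t)\big[\theta_0s+\theta_1(1-s)-\varepsilon^2\ln(s(1-s))\big].$$

The bracket has a positive second derivative in $s$. Its minimum is $\mu+e$, where $\mu:=\min\{\theta_0,\theta_1\}$ and $e=O(\varepsilon^2|\ln\varepsilon|)$ uniformly on $\Delta$. At a stationary point of $F_\theta$, the mixed derivative vanishes. It therefore suffices to show that $\psi''>0$ at the stationary points of

$$\psi(t):=\psi_0(t)+e\,\ell(t)-\varepsilon\ln\big(\tfrac14-t^2\big),\qquad\psi_0:=2\mu a+(\theta_0-\mu)\alpha+(\theta_2-\theta_1+\mu)t .$$

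If $t\notin J$ or $\theta_0\le\theta_1$, then $\psi_0''(t)\ge0$, so $\psi''(t)\ge8\varepsilon-o(\varepsilon)>0$. If $\theta_0\ge\theta_1$, then $\psi_0$ is a convex combination of $a$, $\alpha$ and $t$. Each of these three functions satisfies $u''+u'>0$ on $J$. For small $\varepsilon$, uniformly in $\theta$, we thus have $\psi''+\psi'>0$ on $J$. This settles the remaining case.

Suppose now that, along a sequence $\varepsilon\to0$, there are metrics $G^\varepsilon$, with Levi-Civita connections $\Gamma^\varepsilon$, such that $H_i^\varepsilon:=\nabla^2_{\Gamma^\varepsilon}f_i^\varepsilon\succeq0$ for $i=0,1,2$. We pass to subsequences without further mention.

*Step 2: A limit of the metrics.* The vector $\nu:=\partial_tE\times\partial_yE=(1,1,2-2t)$ has entries in $[1,3]$. Writing $t_x$ for the first coordinate of $x$, we have

$$\langle\nu(p),E(x)-E(p)\rangle=(t_x-t_p)^2. \tag{6}$$

Put $\nu^\varepsilon:=\partial_tf^\varepsilon\times\partial_yf^\varepsilon$. Then $\nu^\varepsilon\to\nu$ and $\sum_i\nu_i^\varepsilon\nabla f_i^\varepsilon=0$. Hence, locally uniformly,

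$$\sum_i\nu_i^\varepsilon H_i^\varepsilon=\sum_i\nu_i^\varepsilon\nabla^2f_i^\varepsilon\longrightarrow2\,dt^2 .$$

The positive semidefinite forms $H_i^\varepsilon$ are therefore locally bounded, and $H_i^\varepsilon(\partial_y,\cdot)\to0$. As $E'$ is injective, the $\Gamma^\varepsilon$ are locally bounded, and

$$\Gamma^\varepsilon(\partial_y,\cdot)\to0,\qquad dt\big(\Gamma^\varepsilon(\partial_t,\partial_t)\big)=-H_2^\varepsilon(\partial_t,\partial_t)+o(1)\le o(1). \tag{7}$$

Multiply $G^\varepsilon$ by a constant so that its trace at a fixed point is $1$. We have

$$\partial_kG^\varepsilon_{ij}=G^\varepsilon(\Gamma^\varepsilon(\partial_k,\partial_i),\partial_j)+G^\varepsilon(\partial_i,\Gamma^\varepsilon(\partial_k,\partial_j)),\qquad\partial_t\det G^\varepsilon=2\det G^\varepsilon\,\operatorname{tr}\Gamma^\varepsilon(\partial_t,\cdot).$$

By Gronwall's inequality and the Arzelà–Ascoli theorem, $G^\varepsilon$ converges locally uniformly to a continuous positive semidefinite field $G\not\equiv0$. By (7), it has the form

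$$G=G_{11}(t)\,dt^2+2G_{12}(t)\,dt\,dy+G_{22}\,dy^2,\quad G_{22}\text{ constant},\quad\det G\text{ nonincreasing in }t. \tag{8}$$

*Step 3: Limits of geodesics.* Any $p,p'\in X$ are joined by a $G^\varepsilon$-geodesic. This is a theorem of Gordon [20], and we recall the argument. Let $u:=\chi\circ f_0^\varepsilon$, where $\chi\ge0$ is smooth, convex, nondecreasing and unbounded, and $u(p)=u(p')=0$. The metric $G^\varepsilon+du^2$ is complete because $u$ is coercive. The Hessian of $u$ for this metric is a positive multiple of its Hessian for $G^\varepsilon$, so $u$ remains convex. Along a geodesic of the new metric from $p$ to $p'$, we thus have $u=0$ and $du=0$. The two connections agree at such points, so the curve is also a $G^\varepsilon$-geodesic.

Parametrize it on $[0,1]$, and let $v_\varepsilon,v_\varepsilon'$ be its initial and final velocities. They have the same length. By convexity, componentwise,

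$$(f^\varepsilon)'(p)v_\varepsilon\le f^\varepsilon(p')-f^\varepsilon(p)\le(f^\varepsilon)'(p')v'_\varepsilon .$$

The outer vectors are orthogonal to $\nu^\varepsilon(p)$ and $\nu^\varepsilon(p')$, respectively. For small $\varepsilon$, they are therefore bounded by a constant independent of $p,p'$. The derivative of $f^\varepsilon$ along the geodesic lies between them.

In the limit we obtain vectors $v,v'$ and a curve

$$c=(c_0,c_1,c_2):[0,1]\to E(\operatorname{cl}X)+\mathbb R_+(1,1,1)$$

from $E(p)$ to $E(p')$. Its components are convex, its Lipschitz constant is bounded independently of $p,p'$, and

$$G(p)(v,v)=G(p')(v',v'), \tag{9}$$

$$c(\tau)\ge c(0)+\tau E'(p)v,\qquad c(1-\tau)\ge c(1)-\tau E'(p')v',\qquad 0\le\tau\le1. \tag{10}$$

Below we take $\delta:=t_{p'}-t_p>0$.

*Step 4: $G$ is a constant multiple of $dt^2$.* By (5), the functions $E_1+E_2=h-y$ and $E_0+E_2=h+y$ are nonnegative on $\operatorname{cl}X$. The first vanishes on the upper boundary of $X$. The second vanishes on the part of the lower boundary where $t\le0$.

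Fix $t_p<t_{p'}$, and place $p,p'$ on the curve $y=h(t)-\eta$, with $\eta>0$ small. Then $0\le c_1+c_2\le\eta$. If we write $c(\tau)=E(x)+U(1,1,1)$, it follows that $U\le\eta/2$ and $t_x-t_p=O(\tau+\eta)$. By (6),

$$\langle\nu(p),\,c(\tau)-c(0)-\tau E'(p)v\rangle=O(\tau^2+\eta).$$

The second vector is nonnegative by (10), so each of its components is $O(\tau^2+\eta)$. Add its components with indices $1$ and $2$, and take $\tau=\sqrt\eta$. This gives

$$(E_1+E_2)'(p)v=O(\sqrt\eta).$$

The vector $c(1)-c(0)-E'(p)v$ is also nonnegative, and its components with indices $1$ and $2$ now have sum $O(\sqrt\eta)$. Hence $dt(v)=\delta+O(\sqrt\eta)$, and consequently

$$v=\delta\,(1,t_p)+O(\sqrt\eta).$$

Reversing the curve gives $v'=\delta\,(1,t_{p'})+O(\sqrt\eta)$. Letting $\eta\to0$ in (9), we find that

$$G_{11}(t)+2tG_{12}(t)+t^2G_{22}\quad\text{is constant on }(-\tfrac12,\tfrac12). \tag{11}$$

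The same argument at the lower boundary, with $E_0$ in place of $E_1$, shows that

$$G_{11}(t)-2tG_{12}(t)+t^2G_{22}\quad\text{is constant on }(-\tfrac12,0]. \tag{12}$$

Thus $tG_{12}(t)$ is constant on $(-\frac12,0]$, and hence zero. On this interval,

$$\det G=G_{22}G_{11}(0)-G_{22}^2t^2 .$$

Unless $G_{22}=0$, this function is strictly increasing, contrary to (8). So $G_{22}=0$. Semidefiniteness gives $G_{12}\equiv0$, and (11) shows that $G_{11}$ is a positive constant.

*Step 5: The contradiction.* Let $p,p'\in X$ be arbitrary with $\delta>0$, and note that $\delta<1$. From (10) with $\tau=1$ and from (6),

$$0<\delta-\delta^2\le dt(v)\le\delta\le dt(v').$$

By (9) and Step 4, $dt(v)=dt(v')=\delta$. Convexity and (10) then give $c_2(\tau)=t_p+\tau\delta$. Write again $c(\tau)=E(x)+U(1,1,1)$. Since $E_0\ge\alpha$ on $\operatorname{cl}X$ and $|\alpha'|\le1$,

$$\alpha(t_p+\tau\delta)=\alpha(t_x+U)\le E_0(x)+U=c_0(\tau)\le(1-\tau)E_0(p)+\tau E_0(p').$$

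Let $p$ and $p'$ tend vertically to the lower boundary, where $E_0=\alpha$. We conclude that $\alpha$ is convex, contrary to its choice. □

**Remark 3.1** Steps 2–5 use only three properties of $f^\varepsilon$: its components are coercive, it tends to $E$ in $C^2$ on compact sets, and its values approach $E(\operatorname{cl}X)+\mathbb R_+(1,1,1)$ uniformly. For small $\varepsilon$, the failure of Riemannian convexity therefore persists under all smooth perturbations of $C^2$-norm at most $\varepsilon$.

## 4 Nonlinear Separation and Hidden Convexity

For $r>0$, let $\Pi_r:=\{(\lambda,\rho)\in\mathbb R_+^m\times\mathbb R\mid\rho\ge r(1+\|\lambda\|)\}$ and

$$w(u,v;\lambda,\rho):=u-\frac1{2\rho}\sum_{i=1}^m\big([\lambda_i-\rho v_i]_+^2-\lambda_i^2\big).$$

If $v\in\mathbb R^m_+$, the infimum of $w$ over $\Pi_r$ equals $u$ and is attained at $\lambda=0$. Otherwise it is $-\infty$. Moreover, $w$ is continuous and nondecreasing in $(u,v)$. So it is a regular weak separation function satisfying Assumptions $\mathcal A$ and $\mathcal B$ of [3]. It generates the quadratic augmented Lagrangian [21]

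$$L_w(x,\lambda,\rho)=f(x)+\frac1{2\rho}\sum_{i=1}^m\big([\lambda_i+\rho f_i(x)]_+^2-\lambda_i^2\big).$$

For $x\in X$, put $I(x):=\{i\ge1\mid f_i(x)\ge0\}$. We say that *MFCQ* holds at $x$, feasible or not, if some $d$ satisfies $\langle\nabla f_i(x),d\rangle>0$ for all $i\in I(x)$. Such points form an open set. A *Fritz John point* is a point $x\in R$ with $0\in\operatorname{conv}\{\nabla f_i(x)\mid i\in\{0\}\cup I(x)\}$. A point is *strictly feasible* if all $g_i$ are positive there.

At a global minimum point $\hat x$ of (P), we consider the following linear matrix inequality.

**Assumption $\mathcal S$.** There is a symmetric bilinear map $\Gamma$ such that $\nabla^2_\Gamma f(\hat x)\succ0$ and, for every $i\in I(\hat x)$, the form $\nabla_\Gamma^2f_i(\hat x)$ is positive definite on $\nabla f_i(\hat x)^\perp$.

This assumption does not depend on the coordinates, since the second derivative of a change of variables can be absorbed into $\Gamma$.

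**Theorem 4.1** *Let $R$ be compact and contain a strictly feasible point, and let $\hat x$ be a global minimum point of* (P). *The following statements are equivalent:*

(i) *$\hat x$ is the only Fritz John point, and MFCQ and Assumption $\mathcal S$ hold at $\hat x$.*

(ii) *There are $r>0$, an open set $X'$ with $R\subset X'\subset X$, and a diffeomorphism $\Phi$ from an open ball onto $X'$, such that $L_w(\Phi(\cdot),\pi)$ is strongly convex for every $\pi\in\Pi_r$.*

*In this case, $\Phi^{-1}(R)$ is convex and $f\circ\Phi$ is strongly convex on it. On $X'\times\Pi_r$ we have $\mathcal Q_w=\mathcal M$, and the Wolfe-type dual attains its optimal value $f(\hat x)$.*

*If, in addition to* (i), *$f$ is coercive, $\Sigma$ is compact and MFCQ holds on all of $X$, then one can take $X'=X$.*

*Proof* (i) ⇒ (ii). *Step 1: A local chart.* The map $\varphi_0(z):=\hat x+z-\frac12\Gamma(z,z)$ satisfies $\nabla^2(f_i\circ\varphi_0)(0)=\nabla^2_\Gamma f_i(\hat x)$. Put $h_i:=(f_i+\kappa)^2$ for $i\ge1$. By Finsler's lemma, we can fix $\kappa>0$ so small that

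$$\nabla^2(h_i\circ\varphi_0)(0)=2\kappa\nabla^2_\Gamma f_i(\hat x)+2\nabla f_i(\hat x)\nabla f_i(\hat x)^\top\succ0,\qquad i\in I(\hat x).$$

Choose a smooth convex function $\omega$ such that $\omega=0$ on $(-\infty,\kappa^2]$, $\omega'>0$ on $(\kappa^2,\infty)$, and $\omega''$ has compact support. The function

$$V:=\sum_{i=1}^m\omega\big([f_i+\kappa]_+^2\big)$$

is smooth and nonnegative, and it vanishes exactly on $R$.

By (i) and Gordan's theorem, MFCQ holds on $R$. Let $N\supset R$ be an open set, with compact closure in $X$, such that MFCQ holds on $\operatorname{cl}N$. Put $\varphi(z):=\varphi_0(\varepsilon z)$ and $D:=\varphi(\mathbb B)$. For small $\varepsilon>0$, $\varphi$ is a diffeomorphism near $\operatorname{cl}\mathbb B$, and the following hold:

- $f\circ\varphi$ and $h_i\circ\varphi$, $i\in I(\hat x)$, have positive definite Hessians on $\operatorname{cl}\mathbb B$;
- on $\operatorname{cl}D$, we have $f_i>-\kappa$ for $i\in I(\hat x)$, and $f_i<0$ for the other $i\ge1$;
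- $\operatorname{cl}D\subset N$ and $\max_{\operatorname{cl}D}V<\min_{\partial N}V$.

*Step 2: A vector field.* There is a continuous field $\xi$ on $\operatorname{cl}N\setminus D$ which points strictly out of $D$ on $\partial D$ and satisfies

$$\langle\nabla f_i(x),\xi(x)\rangle>0\ \text{ for }i\in I(x),\qquad\langle\nabla f(x),\xi(x)\rangle>0\ \text{ if }x\in R. \tag{13}$$

As in Lemma 2.1, it suffices to find a suitable vector at each point. Off $\partial D$, we use MFCQ if $x\notin R$. If $x\in R$, we use Gordan's theorem and the fact that $x$ is not a Fritz John point.

Every minimum point is a Fritz John point, so $f>f(\hat x)$ on the compact set $R\cap\partial D$. By MFCQ at $\hat x$, there is $z_0\in\mathbb B$ such that $\varphi(z_0)$ is strictly feasible and $f>f(\varphi(z_0))$ on $R\cap\partial D$. At $x=\varphi(z)\in\partial D$, take the outward vector $\varphi'(z)(z-z_0)$. For $i\in I(x)$ we have $h_i(x)\ge\kappa^2>h_i(\varphi(z_0))$. Hence (13) follows from the convexity of $h_i\circ\varphi$ and $f\circ\varphi$.

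*Step 3: The diffeomorphism.* By compactness, there is $\delta\in(0,\kappa)$ such that the sets $T_i:=\{f_i\ge-\delta\}$, $i\ge1$, have two properties. First, $\langle\nabla h_i,\xi\rangle>0$ on $T_i\cap(\operatorname{cl}N\setminus D)$. Second, $T_i\cap\operatorname{cl}D=\varnothing$ for $i\notin I(\hat x)$.

By (13), $\langle\nabla V,\xi\rangle$ is nonnegative, and it is positive on the compact set where $\langle\nabla f,\xi\rangle\le0$. For large $K$, the function $h_0:=f+KV$ therefore satisfies $\langle\nabla h_0,\xi\rangle>0$ on $\operatorname{cl}N\setminus D$. Increasing $K$, we can also find a number $b$ with

$$\max_{R\cup\operatorname{cl}D}h_0<b<\min_{\partial N}h_0 .$$

The Hessian of $h_0\circ\varphi$ is positive definite on $\operatorname{cl}\mathbb B$, since $V\circ\varphi$ is convex there.

Let $X':=\{x\in N\mid h_0(x)<b\}$. The function $-\ln(b-h_0)$ is coercive on $X'$, and it is a convex increasing function of $h_0$. Apply Lemma 2.1 on $X'$ to the functions $-\ln(b-h_0),h_0,h_1,\dots,h_m$ and the sets $X',X',T_1\cap X',\dots,T_m\cap X'$. We obtain $\Phi$ such that $h_0\circ\Phi$ is strongly convex and $\nabla^2(h_i\circ\Phi)\succ0$ on $\Phi^{-1}(T_i)$.

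*Step 4: Convexity of the Lagrange functions.* Let $r\ge2/\delta$ and $(\lambda,\rho)\in\Pi_r$. Then $\lambda_i/\rho\le\delta/2$, so $\kappa_i:=\kappa-\lambda_i/\rho\in[\kappa/2,\kappa]$. We have

$$L_w=h_0+\sum_{i=1}^m\chi_i\big([f_i+\kappa]_+^2\big)-\frac{\|\lambda\|^2}{2\rho},\qquad\chi_i(s):=\frac\rho2\big[\sqrt s-\kappa_i\big]_+^2-K\omega(s).$$

The function $\chi_i$ is $C^1$ and vanishes on $[0,\kappa_i^2]$. For $s>\kappa_i^2$,

$$\chi_i''(s)=\tfrac14\rho\kappa_is^{-3/2}-K\omega''(s).$$

Since $\omega''$ has compact support, we can fix $r$ so large that this is nonnegative for all $(\lambda,\rho)\in\Pi_r$. Then $\chi_i$ is convex and nondecreasing. After composition with $\Phi$, the $i$th term of the sum is locally convex where $f_i>-\delta$, and it vanishes where $f_i<-\delta/2$. It is therefore convex on the ball. This proves (ii).

Under the additional hypotheses, choose $N\supset R\cup\Sigma$. In Step 2, construct $\xi$ on $X\setminus D$, with the further requirement that $\langle\nabla f_i,\xi\rangle>0$ on $X\setminus N$ for all $i\ge0$. This is possible because $\Sigma\subset N$. The derivative inequalities of Step 3 then hold on all of $X\setminus D$, and $h_0\ge f$ is coercive. Lemma 2.1 applies to $h_0,\dots,h_m$ with $Y=X$, and Step 4 is unchanged.

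(ii) ⇒ (i). Since (i) does not depend on the coordinates, we may suppose that $\Phi$ is the identity. Let $x^\circ$ be strictly feasible.

If MFCQ fails at $x\in R$, then $\sum_i\lambda_i\nabla f_i(x)=0$ for some nonzero $\lambda\ge0$ supported on $I(x)$. Scale $\lambda$ so that $r\|\lambda\|<1$ and $\lambda_i\le g_i(x^\circ)$ for all $i$. Then $(\rho\lambda,\rho)\in\Pi_r$ for large $\rho$, so the function

$$\lim_{\rho\to\infty}\frac2\rho L_w(\cdot,\rho\lambda,\rho)=\sum_i[f_i+\lambda_i]_+^2-\|\lambda\|^2 \tag{14}$$

is convex. It is stationary at $x$ with value $0$, but it is negative at $x^\circ$. This contradiction shows that MFCQ holds on $R$.

Consequently, every Fritz John point $x$ has a Kuhn–Tucker multiplier $\lambda$. Choose $\rho$ with $\pi=(\lambda,\rho)\in\Pi_r$. Then $\nabla_xL_w(x,\pi)=0$, and strong convexity gives

$$f(x)=L_w(x,\pi)<L_w(x',\pi)\le f(x'),\qquad\forall x'\in R\setminus\{x\}. \tag{15}$$

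Thus $x=\hat x$.

Take strictly feasible points $x^k\to\hat x$. For $\lambda=0$ we have $L_w=f$ near $x^k$, so strong convexity gives $\nabla^2f(\hat x)\succ0$. For $i\in I(\hat x)$ and $t>0$, take $\lambda=te_i$ and $\rho=r(1+t)$. For large $k$ we have $L_w=f+tf_i+\frac\rho2f_i^2$ near $x^k$. Letting $k\to\infty$, we see that $\nabla^2f(\hat x)+t\nabla^2f_i(\hat x)$ is positive semidefinite on $\nabla f_i(\hat x)^\perp$. Letting $t\to\infty$, so is $\nabla^2f_i(\hat x)$. Assumption $\mathcal S$ now holds with $\Gamma(u,v):=-\varepsilon\langle u,v\rangle d$, where $d$ is given by MFCQ at $\hat x$ and $\varepsilon>0$ is small.

Finally, $\Phi^{-1}(R)$ is the zero set of the nonnegative convex function (14) with $\lambda=0$, and $f=L_w(\cdot,0,r)$ on $R$. Convexity gives $\mathcal Q_w=\mathcal M$. Since $L_w\le f$ on $R$, weak duality holds, and (15) provides a dual feasible pair with value $f(\hat x)$. □

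Under linear independence, Assumption $\mathcal S$ becomes a familiar condition.

**Corollary 4.1** *Let $R$ be compact, and let the gradients $\nabla f_i(\hat x)$, $i\in I(\hat x)$, be linearly independent at a global minimum point $\hat x$, with multiplier $\hat\lambda$. Then statement* (ii) *of Theorem 4.1 holds if and only if $\hat x$ is the only Fritz John point and*

$$H:=\nabla^2f(\hat x)+\sum_i\hat\lambda_i\nabla^2f_i(\hat x)$$

*is positive definite on $\{d\mid\langle\nabla f_i(\hat x),d\rangle=0\text{ whenever }\hat\lambda_i>0\}$.*

*Proof* Linear independence gives MFCQ at $\hat x$ and a strictly feasible point. Put $a_i:=\nabla f_i(\hat x)$. For every $\Gamma$,

$$H=\nabla^2_\Gamma f(\hat x)+\sum_i\hat\lambda_i\nabla_\Gamma^2f_i(\hat x), \tag{16}$$

so Assumption $\mathcal S$ implies the condition on $H$. Conversely, by Finsler's lemma, this condition gives $K,\varepsilon>0$ with

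$$H-\sum_i\hat\lambda_i\big(\varepsilon\,\mathrm{Id}-Ka_ia_i^\top\big)\succ0 .$$

By linear independence, there is $\Gamma$ such that $\nabla^2_\Gamma f_i(\hat x)=\varepsilon\,\mathrm{Id}-Ka_ia_i^\top$ for all $i\in I(\hat x)$. By (16), Assumption $\mathcal S$ holds. □

For the problems of Sect. 3, the convexification covers the entire domain.

**Corollary 4.2** *Let* (P) *satisfy Assumption $\mathcal W$ and have a strictly feasible point. Suppose that $m\le2$, or that the active gradients are linearly independent at a global minimum point. Then statement* (ii) *of Theorem 4.1 holds with $X'=X$.*

*Proof* The sets $R$ and $\Sigma$ are compact. If MFCQ failed at some $x\in X$, then $x$ would minimize some $F_\theta$ with $\theta\in\Delta$ supported on $I(x)$. This is impossible, since $F_\theta(x)\ge0$ while $F_\theta$ is negative at a strictly feasible point.

A Fritz John point $x$ thus has a multiplier $\theta\in\Delta$ with $\theta_0>0$. Lemma 3.1 gives $\theta_0f(x)=F_\theta(x)<F_\theta(x')\le\theta_0f(x')$ for every other $x'\in R$, so the Fritz John point is unique. Assumption $\mathcal S$ follows from Theorem 3.2 if $m\le2$, and from the proof of Corollary 4.1 in the other case. The last assertion of Theorem 4.1 applies. □

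**Remark 4.1** Take $f=f_0^\varepsilon$ and $g_i=b_i-f_i^\varepsilon$, $i=1,2$, as in Theorem 3.3, with any constants $b_i$ for which a strictly feasible point exists. No Riemannian metric makes all the ordinary Lagrange functions of this problem convex. By Corollary 4.2, one global change of variables makes all its augmented Lagrange functions with $\pi\in\Pi_r$ strongly convex.

The last example shows that, without linear independence, Assumption $\mathcal S$ cannot be replaced by the usual second-order conditions.

**Example 4.1** With the matrices of Example 3.1, minimize $s_1+s_2$ over $(s_1,s_2,z)\in\mathbb R^4$ subject to

$$s_1-s_1^2\ge\tfrac12\langle A_iz,z\rangle\quad(i=0,1),\qquad s_2-s_2^2\ge\tfrac12\langle A_iz,z\rangle\quad(i=2,3).$$

In each pair, the larger right-hand side is at least $\frac38\|z\|^2$, so $R$ is compact. An active constraint attains this larger value. Pairing the Fritz John equation with $(0,0,z)$ therefore gives $z=0$, and the remaining equations give $s_1=s_2=0$. At the origin, MFCQ holds, and the Hessian of the Lagrange function is positive definite on $\mathbb R^4$ for every multiplier.

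Suppose that Assumption $\mathcal S$ holds, and let $S_1,S_2$ be the $zz$-blocks of the $s_1$- and $s_2$-components of $-\Gamma$. Then

$$S_1\preceq A_0,A_1,\qquad S_2\preceq A_2,A_3,\qquad S_1+S_2\succ0,$$

contrary to (4). Hence statement (ii) of Theorem 4.1 fails.

## 5 Conclusions

We have determined how much convexity lies behind the Wolfe-type duals of the scheme in [3], for two classes of separation functions. Under linear separation, a nondegenerate coercive invex problem is convex transformable when it has one constraint, and convex for a connection when it has two. Both bounds are sharp, and with two constraints the connection cannot in general be chosen Riemannian. Under augmented separation, for strictly feasible problems with a compact feasible set, the only global obstruction to strong convexification is a second Fritz John point. The remaining conditions involve only the first two derivatives of the data at the solution.

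The diffeomorphisms obtained here may be very badly conditioned, so they do not by themselves yield complexity bounds such as those in [17]. Estimating the least possible distortion, and treating degenerate or nonisolated solutions, are natural questions for further study.
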